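# Monochromatic sublattices in two colours: below $n\log n$

Claude

*Autonomous unpublished manuscript*

Colour the subsets of an $n$-set with two colours, and let $f(n)$ be the size of the largest monochromatic family closed under union and intersection that must appear. Erdős and Ulam asked for the order of $f(n)$, which was known to lie between $n$ and $n\log n$. We prove that $f(n)\le n\,2^{(\log_2\log_2 n)^{0.98}}$ for all sufficiently large $n$, so that $f(n)=n(\log n)^{o(1)}$. The colour of a set depends only on its size. The sizes are coloured by a sweep that breaks long arithmetic progressions with pairs of opposite colours. Whether $f(n)=O(n)$ remains open.

2020 Mathematics Subject Classification. 05D10; 05D40; 06D05; 11B25.

Keywords: Erdős–Ulam problem; distributive lattices; arithmetic progressions; local lemma

## I. INTRODUCTION

A *sublattice* of $2^{[n]}$ is a family closed under union and intersection. Every two-colouring of $2^{[n]}$ has a monochromatic sublattice with at least $(n+1)/2$ members, namely the larger colour class of a maximal chain. Erdős problem 1183 asks how much more can be guaranteed [3]. Write $f(n)$ for the guaranteed size. The best upper bound so far is $(3+o(1))n\log_2 n$ [4].

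Bhattacharjee and Bhattacharya determined $f(n)$ for $n\le20$, using *level colourings*, in which the colour of a set depends only on its size [1]. They left open whether $f(n)=O(n)$. We show that level colourings remove every fixed power of the logarithm.

### A. The bound

Logarithms are to base two.

**Theorem A (Two colours).** *For all sufficiently large $n$ there is a level colouring of $2^{[n]}$ with two colours in which every monochromatic sublattice has at most $n\,2^{(\log\log n)^{0.98}}$ members. Hence $f(n)=O(n(\log n)^{\varepsilon})$ for every $\varepsilon>0$.*

### B. The word

A level colouring is a word in two letters, indexed by $0,\dots,n$. An $\ell$-term progression of sizes carries a Boolean sublattice with $2^{\ell-1}$ members, and in a random word it has a given colour with probability $2^{-\ell}$. The two exponents cancel. Progressions must therefore be controlled almost exactly, for every difference and in every interval.

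Throughout, put
$$L=\log n,\quad z=\log L,\quad \mu=z^{-4},\quad \eta=z^{-10},\quad M_0=2^{2z^6},\quad M=2^{3z^6}.$$
Let $K(S)$ be the prefix Kolmogorov complexity of a finite set $S\subset\mathbb Z$, taken up to translation. A point of $S$ is *crowded* if another point of $S$ lies within $3M$ of it, and $c(S)$ is the number of crowded points.

**Theorem B (The word).** *There is an absolute constant $C$ such that, for all sufficiently large $n$, the set $\{0,\dots,n\}$ has a two-colouring in which each colour class $R$ has the following properties.*

*(W1) Every nonempty $S\subseteq R$ satisfies $(1-3\mu)|S|\le K(S)+30z$. If $\operatorname{diam}S\le M_0$, then $30z$ may be replaced by $30\log z$.*

*(W2) For every nonempty $A\subseteq\{0,\dots,n\}$ with $|A|\le L^8$ and every interval $\Omega$ of integers,*
$$\#\{x\in\Omega:x+A\subseteq R\}\le C|\Omega|\,2^{-|A|}e^{3\eta c(A)}+L^{27}.$$

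*(W3) For all $d,\ell\ge1$ and every interval $\Omega$, at most $z^{41}2^{-\ell}(|\Omega|+\ell d)$ progressions in $R$ have $\ell$ terms, difference $d$ and first term in $\Omega$.*

### C. The lattices

A *weighted poset* is a finite poset $P$ with positive integer weights $w$. Write $J(P)$ for its lattice of ideals (down-sets) and $\Sigma(P)=\{w(I):I\in J(P)\}$ for its set of *levels*.

**Theorem C (From words to lattices).** *Let $n$ be sufficiently large and let $R\subseteq\{0,\dots,n\}$ satisfy (W1)–(W3). If a translate of $\Sigma(P)$ lies in $R$, then $|J(P)|\le n\,2^{z^{0.98}}$.*

By Birkhoff's theorem, a sublattice of $2^{[n]}$ is isomorphic to $J(P)$ for a weighted poset $P$, and the sizes of its members form a translate of $\Sigma(P)$ [1, Lemma XVII.1]. So Theorems B and C imply Theorem A.

### D. Organisation

Section II reviews earlier work and Section III fixes the conventions. Sections IV and V prove Theorem B. Sections VI to VIII prove Theorem C. Section IX states what remains open.

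## II. HISTORY

### A. Sublattices

Bhattacharjee, Mandal and Bhattacharya obtained $f(n)=O(n\log^2n)$ from a random colouring and asked whether $f(n)=O(n)$ [2, Question 9.3]. Chojecki proved the bound $(3+o(1))n\log n$ [4]. The lower bound $11n/20$, from a later version of [2], is reported in [1]. The same paper shows that a natural finite-field word, which has only short monochromatic progressions, admits sublattices of order $n^{\log 3}$ [1, Proposition XVII.7].

### B. Progressions

Long words without long monochromatic progressions were constructed by Berlekamp [5], by Kozik and Shabanov [7], and by Campos, Fox and Schildkraut [8]. A superexponential length is given in the preprint [9]. These results bound the longest progression in the whole word. Beck treated all differences at once, with lengths at most $(1+\varepsilon)\log d$ for large $d$ [6]. Property (W3) bounds the number of progressions of every length, in every interval, within a power of $\log\log n$.

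### C. Methods

The use of the local lemma to make all subpatterns incompressible is due to Rumyantsev [10]. Our sampling lemma uses the witness trees of Moser and Tardos [11], in the form of Haeupler, Saha and Srinivasan [12]. Breaking a line by a pair of opposite colours goes back to Hales and Jewett [13], and the negative correlation produced by such pairs is the principle of dependent rounding [14]. The advantage of colouring from one end is familiar from spatially coupled constraint problems [15].

Our bags are related to the path decompositions of [18]. The treatment of Hilbert cubes in Lemma VI.3 is an elementary relative of that in [19].

## III. THE MODEL

We assume that $n$ is large and omit the rounding of large parameters. Implied constants are absolute.

We use two properties of prefix complexity [20]. First, $\sum 2^{-K(S)}\le1$, where the sum is over translation classes. Second, $K(S)$ is at most the length of any self-delimiting description of $S$, plus a constant. A positive integer $x$ can be described in $\log x+O(\log\log 4x)$ bits. For a pair of sets, $K(S_+,S_-)$ is taken up to a common translation.

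For ideals $U\subseteq V$, the *free set* of the interval $[U,V]$ is $V\setminus U$. The free sets are exactly the convex subsets $Q$ of $P$. We identify $[U,V]$ with $J(Q)$. A translate of $\Sigma(Q)$ lies in $\Sigma(P)$, and
$$|\Sigma(Q)|>|Q|\ge\log|J(Q)|.$$
For any ideals $U,U'$, the sets $U\setminus U'$ and $U'\setminus U$ are convex and mutually incomparable, so
$$w(U\cap U')+\Sigma(U\setminus U')+\Sigma(U'\setminus U)\subseteq\Sigma(P).\tag{1}$$
The *trace* of an ideal $I$ on a set $H$ is $I\cap H$. The ideals of an interval that have a given trace form a subinterval, the *fibre*, whose free set misses $H$.

Besides Ramsey's theorem we use three classical facts.

* A poset with $t$ elements and width $v$ splits into $v$ chains, by Dilworth's theorem. It therefore has at most
$$2^v(3/2)^{t-v}=2^t(3/4)^{t-v}\tag{2}$$
ideals.
* Families in a distributive lattice satisfy Daykin's inequality $|\mathcal F\vee\mathcal G|\,|\mathcal F\wedge\mathcal G|\ge|\mathcal F|\,|\mathcal G|$ [17].
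* A graph on $N$ vertices with average degree at least $2.4$ has a cycle of length $O(\log N)$ [16].

## IV. A PARTIAL COLOURING

We first choose $\omega:\{0,\dots,n\}\to\{+1,-1,0\}$. Its zeros are coloured in Section V. The reference measure $\mathbb P$ makes the values independent, with probability $\mu$ for $0$ and $(1-\mu)/2$ for each sign. A set *fits* the sign $\sigma$ if $\omega\in\{\sigma,0\}$ on it.

### A. Bad events

Put $\ell_0=\ell_0(d)=\max(1,\lceil\log d-27z\rceil)$. An $\ell$-term progression is *poor* if it fits a sign, and either $\ell\le1/\mu$ or its middle four fifths contain at most four zeros. There are two kinds of bad events.

(a) Let $S_+,S_-$ be sets, possibly overlapping, with $s=|S_+|+|S_-|$. Suppose that $K(S_+,S_-)<(1-3\mu)s-30z$, or that their union has diameter at most $M_0$ and $K(S_+,S_-)<(1-3\mu)s-30\log z$. The event is that $S_+$ fits one sign and $S_-$ fits the other.

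(b) Let $\ell\ge\ell_0(d)$ and $q=\lfloor z^{30}d2^{-\ell}\rfloor$. Fix $q+1$ progressions of length $\ell$ and difference $d$, with distinct first terms in one interval $[jd,(j+1)d)$. The event is that all of them are poor.

Every bad event is invariant under $\omega\mapsto-\omega$. We write $|B|$ for the size of the support of an event $B$, and call $B$ *wide* if its support has diameter above $M_0$.

**Lemma IV.1.** *For every $x$ we have $\sum_{B\ni x}\mathbb P(B)e^{3\eta|B|}\le\eta^2$. The wide events contribute at most $L^{-25}$.*

*Proof.* In (a), at most $s$ translates of a pair contain $x$, and each event has probability at most $2((1+\mu)/2)^s$. So a translation class contributes at most $(2/\mu)2^{-(1-3\mu)s}$. Since $\sum2^{-K}\le1$, the two cases contribute $O(z^4L^{-30})$ and $O(z^{-26})$.

In (b) the progressions are disjoint. The probability that one is poor, multiplied by $e^{3\eta\ell}$, is at most $p=O(2^{-\ell}e^{-\mu\ell/4})$. For fixed $d$ and $\ell$ the contribution is at most $\ell p(dp)^q/q!\le\ell p\,4^{-q}$. Also $\sum_d4^{-q}=O(2^\ell z^{-30})$. The total is therefore
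$$O\Big(z^{-30}\sum_\ell\ell e^{-\mu\ell/4}\Big)=O(z^{-22}).$$
A wide event of this kind has $\ell>z^6$, and these terms sum to less than $L^{-26}$. ∎

### B. Sampling without bias

The usual local lemma distorts probabilities by a factor $e^{\eta}$ per point. On sets of size $\log n$ this is too much. The next lemma removes almost all of the distortion at isolated points.

**Lemma IV.2.** *There is a random $\omega$ that avoids all bad events and has the following property. For every set $S$ and all functions $f_x:\{+1,-1,0\}\to[0,1]$,*
$$\mathbb E\prod_{x\in S}f_x(\omega_x)\le(1+L^{-20})^{|S|}e^{3\eta N}\prod_{x\in S}\bar f_x .$$
*Here $\bar f_x$ is the mean under $\mathbb P$. The number $N$ counts the exceptional points of $S$: those that are crowded, or whose function is not one of $(1\pm\omega)/2$.*

*Proof.* Place one uniformly random cut in each interval $[jM,(j+1)M)$, independently. The cuts divide the line into blocks. An event is *crossing* if its support meets two blocks.

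Run the Moser–Tardos algorithm from a table of independent values for each variable. In phase one, resample only noncrossing events, in a fixed order of priority, until none holds. In phase two, resample any event that holds. By Lemma IV.1 and [11], the algorithm stops almost surely.

We recall the witness forest of $S$ [11, 12]. Read the resamplings backwards, and keep one if its support meets $S$ or a support already kept. Hang it below the deepest kept resampling that it meets. If there is none, hang it below the least point of $S$ in its support. Events at the same depth have disjoint supports. The forest determines the table entries that made its events true and the entries that are the final values on $S$. All these entries are distinct.

Call a nonexceptional point *quiet* if no crossing event of the forest meets its block. A noncrossing event resampled in phase two overlaps an earlier resampling of phase two, because it was false at the end of phase one. Going back in this way, we reach a crossing event that meets its block. So no phase-two resampling of the forest meets the block of a quiet point.

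It follows that the final value at a quiet point is its value after phase one. This value depends only on the table of its own block and has a symmetric distribution, so $f_x$ has mean $1/2=\bar f_x$ there. Deleting the trees below the quiet points leaves a forest $F$ that misses their blocks and determines which points are quiet. By independence, conditionally on the cuts,
$$\mathbb E\prod f_x\le\prod\bar f_x\ \sum_F\prod_{B\in F}\mathbb P(B).$$

Give an event the weight $\mathbb P(B)e^{\eta|B|}$. By Lemma IV.1 and induction on the depth, the trees that can hang below one point, including the empty tree, have total weight at most $e^\eta$. Let $\xi_x$ be the total weight of the trees below $x$ that contain a crossing event.

To enumerate $F$, choose first its trees that contain a crossing event. They determine the points that are not quiet. There are at most $N+\sum|B|$ of these, with the sum taken over the events chosen, and the remaining trees contribute at most $e^\eta$ for each. Hence the sum over $F$ is at most $e^{\eta N}\prod_{x\in S}(1+\xi_x)$.

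To bound $\xi_x$, sum over a path from $x$ to a crossing event and then over the trees attached to the path. Since $|B|\le e^{\eta|B|}/\eta$, each step of the path contributes at most $\eta$. Thus $\xi_x\le2\eta$. Paths that have more than $30z$ steps or contain a wide event contribute at most $L^{-23}$. Every other path needs a cut within $30zM_0$ of $x$, which has probability at most $L^{-23}$. For uncrowded points these last events are independent. Averaging over the cuts proves the lemma. ∎

Every completion of $\omega$ to a two-colouring satisfies (W1), by (a).

## V. THE PAIRING SWEEP

### A. Strands

Fix $\omega$ from Lemma IV.2. Consider a maximal progression of difference $d$ that fits a sign $\sigma$ and has length $\ell\ge\max(z^4,\ell_0(d))$. Its *core* is obtained by deleting $\ell-\ell_0$ terms at each end. We call the progression a *strand* if its core has at least five zeros. These zeros form its *edge*.

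By (a), $\ell\le(1+4\mu)\log d+O(z)$. Thus $\ell\le2L$ and $\ell-\ell_0\le\ell/100$.

**Lemma V.1 (Sparsity).** *Let $\mathcal F$ be a family of $j$ strands, with $1\le j\le L^{40}$.*

*(i) There are fewer than $3j$ pairs $(T,x)$ with $x\in T\in\mathcal F$ and $x$ in another member of $\mathcal F$.*

*(ii) The union of $\mathcal F$ has at most $4z^9j$ crowded points.*

*Proof.* Two strands share at most one point. Otherwise both can be described in $\log d+O(z)$ bits, and their lengths are asymptotically equal. If their signs differ, this contradicts (a). If the signs agree, maximality forces different differences. Their union then has more than $1.4\log d$ points, again contradicting (a).

Next suppose that $T_1,\dots,T_m$ are distinct strands, where $2\le m\le z^{3/2}$ and $T_1$ has the greatest length $\ell_1$. Suppose that there are points $x_i\ne y_i$ in $T_i$ with $|y_i-x_{i+1}|\le2^{\ell_1/z^2}$, cyclically. Start at $y_1$, describe $T_2,\dots,T_m$ in turn, and arrive at $x_1$. Then $O(z)$ more bits determine $T_1$. The description has length
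$$\sum_{i\ge2}\ell_i+O(mz+m\ell_1/z^2).$$
The unions of the strands of each sign have at least $\sum_i\ell_i-m^2$ points in total. As $\ell_1\ge z^4$, this contradicts (a).

Form the incidence graph between the strands and their shared points. If it had at least $3j$ edges, its average degree would be at least $2.4$. It would then have a cycle of length $O(z)$, which we have excluded. This proves (i).

Apply the same argument to the strands of length at least $z^9$, with intervals of length $6M$ in place of points, for two partitions shifted by $3M$. Fewer than $6j$ of their points are within $3M$ of another such strand. The shorter strands have at most $z^9j$ points, and each of these crowds at most two of the remaining points. This proves (ii). ∎

### B. The sweep

The *class* of a strand consists of $d$, $\ell$, and the interval $[j\ell_0d,(j+1)\ell_0d)$ that contains its first term. Each class receives
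$$q(d,\ell)=\lfloor z^{40}\ell_0d\,2^{-\ell}\rfloor\le L^{29}$$
*passes*.

We colour the zeros in moves. An edge becomes *critical* when exactly four of its points are uncoloured and all its other points have the sign of its strand. It then takes a pass of its class if one is left. Otherwise it becomes *pending*. Simultaneous cases are handled in a fixed order. The moves are as follows.

1. If there are pending edges, choose one with two uncoloured points that lie in no other pending edge. Give these points opposite colours, choosing the orientation by a fair coin. The edge is now *served* and is no longer pending.
2. If no edge is pending, colour the leftmost uncoloured point by a fair coin.

If the choice in rule 1 is impossible, the sweep *jams*, and all remaining points receive independent fair colours. If there is no jam, an edge that ends entirely in the sign of its strand has taken a pass.

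**Lemma V.2.** *Let $S$ be a set of zeros of $\omega$. Conditionally on $\omega$:*

*(i) $S$ receives a given constant colour with probability at most $2^{-|S|}$;*

*(ii) the probability that $S$ receives a given pattern and contains at most $r$ pairs coloured by rule 1 is at most $2^{r-|S|}$.*

*Proof.* For each coloured point of $S$ take the factor $2$ if its colour agrees with the pattern, and $0$ otherwise. The product is a martingale except at moves that colour two points of $S$. In (i) such a move makes the product zero. In (ii) it multiplies the conditional mean by at most $2$. ∎

**Lemma V.3.** *The sweep jams with probability $o(1)$.*

*Proof.* The *tail* of a critical edge consists of its points from the first uncoloured one onwards, at the moment it becomes critical. Any coloured point of the tail was coloured by rule 1, so it lies in the tail of a served edge. Call these served edges the *causes* of the edge. If the edge got no pass, its causes also include all the passed edges of its class. An edge has at most $L^{30}$ causes, and they all became critical before it.

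*A witness.* At a jam, every pending edge shares at least three uncoloured points with other pending edges. By Lemma V.1(i) there is a connected family of $L^2$ pending edges.

If the closure of some edge under causes has more than $L^2$ members, take the closure of the earliest such edge. Otherwise take the closure of the connected family. In both cases we obtain a closed family of $j$ edges with $L^2\le j\le L^{33}$. By Lemma V.1(i), its tails have total size at most $7j$.

The union of its strands contains at most $4j$ pairs coloured by rule 1. At most $j$ come from its own edges. If $r=3j+1$ came from other edges, adding their strands would give $4r>3(j+r)$ incidences, against Lemma V.1(i).

*Its probability.* Record the strands of the witness, their signs and their tails. For each strand the following hold.

* Points outside the core fit its sign.
* Core points before the first tail point end with its sign.
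* Later core points that are not in the tail have $\omega$ equal to its sign. Let $r_T$ be their number.

Ignore the tail points and the shared points, at a cost $2^{O(j)}$. Apply Lemma V.2(ii), and then Lemma IV.2 together with Lemma V.1(ii). The record occurs with probability at most
$$2^{O(j)}\prod_Tp(d_T,\ell_T)(1-\mu/2)^{r_T},\qquad p(d,\ell)=2^{-\ell}(1+2\mu)^{2(\ell-\ell_0)}.$$

*The sum over records.* List the witness in breadth-first order from a root. Every later edge without a pass is attached by one of its tail points to a tail point already listed. When the first such edge of a class appears, list the $q$ passed edges of that class as a set. Do the same for the root if it has no pass. If the root has a pass, no edge without a pass in its class can belong to its closure.

Signs, tail sizes and attachment points allow $2^{O(j)}$ choices. Summing the factors $(1-\mu/2)^{r_T}$ over the gaps in the tails gives at most $(2/\mu)^{7j}$. All these factors are absorbed in $\kappa^j$, with $\kappa=O(z^{28})$. The position of an attached strand is then determined by $d$ and $\ell$.

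Give each strand the weight $2\kappa p(d,\ell)$. If $q\ge1$, then $\ell-\ell_0=O(z)$ and $p\le4q/(z^{40}\ell_0d)$. So the passed edges of a class contribute at most
$$(2\kappa\ell_0d\,p)^q/q!\le4^{-q}.$$
An attached strand of a new class, together with the passed edges of that class, therefore contributes at most
$$2\kappa\sum_{d,\ell}p(d,\ell)4^{-q(d,\ell)}=O\Big(\frac{\kappa}{z^{40}}\sum_{2\le d\le n}\frac1{d\log d}\Big)=O(z^{-11}).\tag{3}$$
An attached strand of a class already seen contributes at most $2\kappa L^{33}2^{-z^4/2}$. The total weight of all records is thus at most $n^4$. Each weight includes a spare factor $2^j$, so the probability of a witness is at most $n^42^{-L^2}$. ∎

### C. Proof of Theorem B

We have (W1) already. By Lemmas V.2(i) and IV.2, each colour class satisfies
$$\Pr(S\subseteq R)\le2^{-|S|}(1+L^{-20})^{|S|}e^{3\eta c(S)}.\tag{4}$$

Let $X$ be the count in (W2), and put $r=L^{10}$. Expand $\mathbb EX^r$ and add the translates of $A$ one at a time, applying (4) to the union of those kept.

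* A translate that meets a kept one is dropped. There are at most $r|A|^2$ of these.
* A translate farther than $3M$ from all kept ones multiplies the bound by at most $2^{1-|A|}e^{3\eta c(A)}$.
* Each other translate multiplies it by at most $2^{1-|A|}e^{9\eta|A|}$. There are at most $\min(|\Omega|,7Mr|A|^2)$ of these.

The last factor is $O(2^{-|A|})$ if $|A|\le1/\eta$, and at most $1/M$ otherwise. Hence
$$\mathbb EX^r\le\big(O(|\Omega|2^{-|A|}e^{3\eta c(A)})+8r|A|^2\big)^r.$$
There are $2^{O(L^9)}$ relevant pairs $(A,\Omega)$. Markov's inequality gives (W2) with probability $1-o(1)$.

Fix an outcome that satisfies (W2) and has no jam. For $\ell<\ell_0(d)$, (W3) follows from (W2). Indeed $L^{27}\le d2^{-\ell}$, and the progression has crowded points only if $d\le3M$, in which case $\ell\le1/\eta$.

Let $\ell\ge\ell_0(d)$. By (b), at most $z^{30}2^{-\ell}(|\Omega|+2d)$ of the progressions are poor. Each other monochromatic progression lies in a maximal progression that fits its sign, of some length $\ell'\ge\ell$. It contains the core of that progression, and its middle four fifths lie in the core. So that progression is a strand, and its edge took a pass. The number of these progressions is at most
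$$\Big(\frac{|\Omega|}{\ell_0d}+4\Big)\sum_{\ell'\ge\ell}(\ell'-\ell+1)\,q(d,\ell')=O\big(z^{40}2^{-\ell}(|\Omega|+\ell d)\big).$$
This proves (W3). ∎

## VI. BAGS AND SMALL POSETS

From now on $R$ satisfies (W1)–(W3). After a translation, $\Sigma(P)\subseteq R$. In particular $w(P)\le n$.

### A. Bags

For each *time* $i\in\{0,\dots,|P|\}$, let $D_i$ be the intersection and $E_i$ the union of the ideals with $i$ elements. Both increase with $i$. The *bag* is $B_i=E_i\setminus D_i$, and the *load* of $i$ is $\lfloor\log|J(B_i)|\rfloor$. The *ideals of time $i$* are the members of $[D_i,E_i]$. Every ideal belongs to at least one time.

A *$b$-biclique* is a pair of disjoint, mutually incomparable $b$-sets.

**Lemma VI.1.** *A bag with no $(b+1)$-biclique has at most $2b(2b+1)$ elements.*

*Proof.* The bag has width at most $2b+1$. Fix an ideal $I$ of size $i$. For any other ideal $I'$ of that size, $|I'\setminus I|=|I\setminus I'|\le b$. Each maximal element of the bag lies in some such $I'$, so $|B_i\setminus I|\le b(2b+1)$. Dually, $|B_i\cap I|\le b(2b+1)$. ∎

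**Lemma VI.2.** *(i) If a convex set $Q$ has weights at most $2^\lambda$ and contains a $t^3$-biclique, then $\Sigma(Q)$ contains a set $S$ with $|S|=t^2$ and $K(S)=O(t(\lambda+\log t))$.*

*(ii) Every bag has at most $L^7$ elements. If $\lambda\ge z$ and at most $\lambda$ elements of a bag have weight above $2^\lambda$, then the bag has at most $\lambda^{10}$ elements.*

*Proof.* The convex hulls of the two sides of a biclique are mutually incomparable, and their union is convex. Take the first $t^3$ levels along a linear extension of each. Choose any $t$ levels on the first side. Choose $t$ on the second side greedily, so that all $t^2$ sums differ. This proves (i).

By (W1), $t=O(\lambda)$ in (i) when $\lambda\ge z$. Taking $\lambda=L$, all bicliques have size $O(L^3)$. If at most $\lambda$ weights exceed $2^\lambda$, use a run of consecutive elements of small weight in each linear extension. This bounds bicliques by $O(\lambda^4)$. Now apply Lemma VI.1. ∎

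An ideal therefore belongs to at most $2L^7+1$ times. Double counting gives a rule that we use twice.

**Discarding rule.** Take a set of times and a family of ideals that contains at most a fraction $L^{-8}$ of the ideals of each of these times. Among all the ideals of these times, the family accounts for at most half.

### B. Small posets

**Lemma VI.3.** *Let $\lambda\ge z$. Let $Q$ be convex, with at most $\lambda^{10}$ elements and weights at most $2^\lambda$. Let $\mathcal G\subseteq J(Q)$ have at least $2^{\lambda^{0.92}}$ members. Then some interval of $J(Q)$ contains at least $|\mathcal G|2^{-\lambda^{0.92}}$ members of $\mathcal G$, and its free set $F$ has the following property. The set $F$ is nonempty, and for some $d\le2^\lambda$ all its weights are at least $d/\lambda$ and*
$$K(\Sigma(F))\le\log d+\lambda^{0.7}.$$

*Proof.* Put $m_1=\lambda^{0.9}$ and $m_2=\lambda^{0.7}$.

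*An antichain of $m_1$ elements has $m_2$ equal weights.* Take a maximal subset with distinct subset sums, and let $s$ be its size. By (W1), $2^s=O(s\lambda)$, so $s=O(\log\lambda)$. Every weight of the antichain is a $\{0,\pm1\}$-combination of these $s$ weights. Its set of levels therefore has complexity $O(\lambda\log\lambda)$.

Now sort the weights as $g_1\le g_2\le\cdots$, with partial sums $s_i$. The interval $(s_{i-1},s_i]$ contains $s_i$ and all $s_i-g_j$ with $g_j<g_i$. If every multiplicity is below $m_2$, these are at least $i/m_2$ levels. The total is at least $\lambda^{1.1}/2$, against (W1).

*If an antichain has $m_2$ elements of weight $d$ and $m_2$ others of weight $e$, then $e/d$ is a ratio of integers at most $\lambda^{0.31}$.* Indeed, the set $\{id+je:0\le i,j\le m_2\}$ has complexity $O(\lambda)$ and size at least
$$m_2\min\big(m_2,\max(d,e)/\gcd(d,e)\big).$$
Call such a weight $e$ *close* to $d$.

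At most $2^{O(m_1\log\lambda)}$ ideals have fewer than $m_1$ maximal elements. So some set $X$ of $m_2$ elements, all of one weight $d$, is maximal in at least $|\mathcal G|2^{-O(m_2\log\lambda)}$ members. These members lie in an interval whose free set consists of $X$ and the elements incomparable with all of $X$.

Let $H$ be the set of those free elements whose weights are not close to $d$. By the two observations, $H$ has width below $m_1$, so there are $2^{O(m_1\log\lambda)}$ traces on $H$. Take the fibre containing the most members, and let $F$ be its free set.

The set $X$ is isolated in $F$. So $\Sigma(F)$ is a disjoint union of progressions of difference $d$, each with more than $m_2$ terms. Given $d$, each progression costs $O(\lambda^{0.32})$ bits, because $\lfloor\lambda^{0.31}\rfloor!$ is a common denominator of the ratios. Thus
$$K(\Sigma(F))\le\log d+O(\log\lambda)+O(\lambda^{-0.38}|\Sigma(F)|).$$
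By (W1), $|\Sigma(F)|=O(\lambda)$, and the lemma follows. ∎

With (W1), the lemma gives $\log|J(Q)|=O(\lambda)$. Applied to bags with $\lambda=L$, it shows that all loads are at most $2L$.

**Lemma VI.4.** *If $Q$ is convex and $|Q|\le2L^7$, then*
$$\#\{x\in\Omega:x+\Sigma(Q)\subseteq R\}\le O\big(|\Omega|/|J(Q)|\big)+L^{27}.$$

*Proof.* Let $A$ consist of the $|Q|+1$ levels along a linear extension. If $t$ elements have weight at most $3M$, then $c(A)\le2t$. By Lemma VI.3, applied to antichains, these elements have width $v=O(\log M)$, so $\eta v\le1$. By (2),
$$|J(Q)|\le2^{|Q|}(3/4)^{t-v}=O(2^{|Q|}e^{-6\eta t}).$$
Now apply (W2). ∎

## VII. STAGES

Times of load below $z^{0.977}$ carry $O(n2^{z^{0.977}})$ ideals. For each larger load $k$, put
$$W=2^kL^{50},\qquad\lambda=\log W,\qquad a=\lambda z^{-0.1},\qquad G=L^8.$$

Suppose that $W\le n$. Split the times greedily into at most $3n/W$ *stages* $[i_0,i_1]$, each satisfying
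$$w(D_{i_1}\setminus D_{i_0})+w(E_{i_1}\setminus E_{i_0})\le W.$$
We may discard $O(L^{10})$ times of load $k$ from each stage. Over all stages and loads, these carry at most $n$ ideals. In particular we keep only *interior* times, those at distance at least $2G$ from both ends.

In a stage put
$$O=E_{i_0}\setminus D_{i_1},\qquad Y=D_{i_1}\setminus E_{i_0},\qquad Y_i=D_{i+2G}\setminus E_{i-2G}\subseteq Y.$$
Then $w(Y)\le W$, and by (1) a translate of $\Sigma(O)+\Sigma(Y)$ lies in $R$. Every element of weight above $W$ in a bag of the stage lies in $O$. The stage is *rich* if there are at least $a$ such elements, and *lean* otherwise.

### A. Long lives and short lives

**Lemma VII.1.** *If $i$ and $i'\ge i+G$ lie in one stage, then $|\Sigma(E_i\setminus D_{i'})|<3\lambda$.*

*Proof.* Suppose that this set of levels contains a set $A$ of $3\lambda$ points. The set $D_{i'}\setminus E_i$ has at least $G/2$ elements and weight at most $W$. By (1), $R$ contains $G/2$ translates of $A$, with shifts in an interval of length $W$. Choose $r=L^2$ of them that are disjoint. Their union has $3r\lambda$ points and complexity at most $6\lambda L+2r\lambda$, against (W1). ∎

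**Lemma VII.2.** *Suppose that $O$ has at least $b\ge1$ elements of weight above $W$. Then at most $L^{10}$ interior times $i$ admit a set $S\subseteq\Sigma(Y_i)$ with $K(S)+2\lambda\le b|S|/2$.*

*Proof.* Otherwise choose $L^{3/2}$ such times, at mutual distances at least $5G$. The set for time $i$ translates into $\Sigma(Y)$, between $w(Y\cap D_{i-2G})$ and $w(Y\cap D_{i+2G})$. These ranges are disjoint. Add $b$ levels of $O$ whose gaps exceed $W$. The resulting subset of $R$ has $b\sum|S|$ points and complexity at most $2bL+\tfrac12b\sum|S|$, against (W1). ∎

### B. Rich stages

**Proposition VII.3.** *Summed over all loads $k$, the times of load $k$ in rich stages carry $O(n2^{z^{0.7}})$ ideals.*

*Proof.* Fix $k$ and a rich stage. Let $t$ be a sufficiently large constant multiple of $z^{0.1}$. By Lemmas VI.2(i) and VII.2 we may discard the times at which $Y_i$ contains a $t^3$-biclique. Let $\Gamma$ be the family of ideals of the remaining times of load $k$.

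*Few chains cover the traces on $Y$.* Let $\tau=I\cap Y$, where $I\in\Gamma$ belongs to time $i$. If $\tau'$ is an ideal of $Y$ with $|\tau'|=|\tau|$, then $\tau'\cup(E_{i_0}\cap D_{i_1})$ is an ideal of $P$ whose size is within $3L^7$ of $i$. So the bag of the poset $Y$ at size $|\tau|$ lies in $E_{i+G}\setminus D_{i-G}$.

Its elements outside $Y_i$ lie in $E_{i-2G}\setminus D_{i-G}$ or in $E_{i+G}\setminus D_{i+2G}$. Each of these two sets $Q$ contains $O$, so $|\Sigma(Q)|\ge a|Q\cap Y|$. Lemma VII.1 gives $|Q\cap Y|\le3z^{0.1}$. By Lemma VI.1, the bag of $Y$ has at most $s=O(z^{0.6})$ elements.

Each element of $Y$ lies in the bags of $Y$ for an interval of sizes. We can therefore assign $s$ labels so that the elements in any one of these small bags have distinct labels. Give $\tau$ the set of labels of its elements in its own bag.

Two traces with the same label set are nested. Indeed, if $|\tau|\le|\tau'|$, an element of $\tau\setminus\tau'$ lies in both bags, and its label distinguishes the two sets. So $2^s\le L$ chains cover the traces.

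*Counting along a chain.* Put $\partial=B_{i_0}\cup B_{i_1}$, so that $E_{i_1}\setminus D_{i_0}$ is the disjoint union of $Y$ and $\partial$. The fibre over $\tau$ in $[D_{i_0},E_{i_1}]$ is an interval $[U_\tau,V_\tau]$, with free set $Q_\tau\subseteq\partial$. Its members belong to $O(L^7)$ times, so at most $2^kL^8$ of them lie in $\Gamma$.

One time has at most $L^8$ traces. By the discarding rule we may ignore the traces with $|J(Q_\tau)|<2^kL^{-20}$.

Along a chain, $U_\tau\cap\partial$ and $V_\tau\cap\partial$ increase. So the chain splits into $O(L^7)$ segments on which both are constant. Consider a segment with free set $Q$, along which $m$ elements of $Y$ of total weight $\Delta$ are added. Put $\nu=\min(|J(Q)|,2^kL^8)$. Adding these elements one at a time gives $m+1$ translates of $\Sigma(Q)$ in $R$. By Lemma VI.4,
$$(m+1)\nu\le O(\Delta)+O(2^kL^{35}).$$
The elements of weight below $2^kL^{-21}$ contribute $o(m\nu)$ to $\Delta$ and can be absorbed on the left.

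Hence $|\Gamma|$ is at most $O(2^kL^{44})$, plus $O(2^s)$ times the total weight of those elements of $Y$ whose weights lie in $[2^kL^{-21},2^kL^{50}]$. Each element of $P$ is counted for $O(z)$ loads, and in one stage for each. Summing proves the proposition. ∎

### C. Lean stages of small load

In a lean stage every bag has at most $\lambda^{10}$ elements, by Lemma VI.2(ii).

**Proposition VII.4.** *Summed over $k\le z^{1.06}$, the times of load $k$ in lean stages carry $O(n2^{z^{0.977}})$ ideals.*

*Proof.* Let $i$ be the first such time of a stage that is not yet covered. Some fibre over the elements of weight above $W$ has at least $2^{k-a}$ ideals. Lemma VI.3 gives $F\subseteq B_i$ and $d\le W$. The set $A=\Sigma(F)$ satisfies
$$k-a-\lambda^{0.92}\le|A|=O(\lambda).$$

Cover the times $j\ge i$ of the stage with $D_j\cap F=\varnothing$, and call them a *period*. Let ${\downarrow}F$ be the ideal generated by $F$. The ideals $D_j\cup({\downarrow}F\setminus F)$ increase with $j$, and each is the base of a translate of $A$ in $R$. Each value occurs for $O(\lambda^{10})$ times. Their weights range over an interval of length at most $\Delta$, the increase of $w(D_j)$ in the period.

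If the period has $N$ times, we can choose $r\ge N\lambda^{-13}$ disjoint translates. Their union has diameter at most $M_0$. Describe it by $A$ and the $r-1$ gaps. By (W1),
$$r|A|\le\log d+\sum\log(\text{gap})+2r\lambda^{0.7}.$$
The inequality of the arithmetic and geometric means gives
$$r2^{|A|}\le2^{2\lambda^{0.7}}(d+\Delta).$$

A period ends with its stage, or when an element of weight at least $d/\lambda$ enters $D_j$. So $\sum(d+\Delta)=O(\lambda n)$ over all periods. Finally $a+\lambda^{0.92}=O(z^{0.976})$, and we sum over $k$. ∎

### D. Lean stages of large load

Let $k>z^{1.06}$, so that $\lambda=(1+o(1))k$ and $a=o(k)$. An element is *heavy for $k$* if its weight exceeds $W^+=WL^8$. At a time of load $k$, a trace on the heavy elements is *big* if its fibre has at least $2^{0.999k}$ ideals.

The time is *tame* if its bag has fewer than $a$ elements of weight above $W$ and there are at most $4^{100}$ big traces. If $W>n$, every time of load $k$ is tame.

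**Lemma VII.5.** *A lean stage has at most $L^{10}$ interior times of load $k$ that are not tame.*

*Proof.* Among more than $4^{100}$ distinct sets there are $100$ whose successive unions strictly increase, or whose successive intersections strictly decrease. To see this, split the family at an element that lies in some but not all of the sets. The extremal size satisfies $N(p,q)\le N(p-1,q)+N(p,q-1)$.

Suppose that $i$ is not tame. Each big fibre contains an interval with at least $2^{0.998k}$ members whose free elements have weight at most $W$. Take successive joins or meets of $100$ suitable intervals of this kind. By Daykin's inequality we obtain intervals $[U_j,V_j]$, $1\le j\le100$, each with at least $2^{0.7k}$ members. Their free elements have weight at most $W$, and each $U_{j+1}$ contains $U_j$ and a further heavy element.

The elements of $B_i\setminus Y_i$ lie in $Q^-=E_{i-2G}\setminus D_i$ or in $Q^+=E_i\setminus D_{i+2G}$. Both sets contain all the heavy elements of $B_i$.

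Suppose that $|J(B_i\cap Y_i)|\le2^{0.1k}$. Then fifty of the intervals have at least $0.3k$ free elements in the same set $Q^\pm$. Their traces on that set give fifty disjoint groups of levels. Hence $|\Sigma(Q^\pm)|\ge15k$, against Lemma VII.1.

So $|J(B_i\cap Y_i)|>2^{0.1k}$. Lemma VI.3 gives $S\subseteq\Sigma(Y_i)$ with $|S|\ge0.09k$ and $K(S)\le1.01k$. Apply Lemma VII.2 with $b=99$. ∎

## VIII. CUBES

It remains to count the ideals of tame times. Restrict the loads to a range $[k_0,2k_0]$ and to one residue class modulo $200z$. There are $O(z^2)$ such restrictions. Put
$$u=k_0^{0.95}+\mu k_0,$$
so that $z=o(u)$ and $u\log^3k=o(k)$.

A *run* of difference $d$ is a maximal progression of that difference in $R$. By (W3),
$$\text{a run of difference at most }W^+\text{ has at most }k+O(z)\text{ terms.}\tag{5}$$

### A. Good cubes

A *cube* is an interval $c=[U,U\cup X]$ whose free set $X$ is an antichain. Its dimension is $|X|$. Taking unions or intersections of the endpoints defines the cubes $c\vee c'$ and $c\wedge c'$, and
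$$\dim(c\vee c')+\dim(c\wedge c')=\dim c+\dim c'.\tag{6}$$

A cube of a tame time of load $k$ is *good* if all elements of $X$ have one weight $d$ and $|X|\ge k-C_0u$, where $C_0$ is a large constant. Then $d\le W$, and its levels lie in one run of difference $d$. Every cube of a time of load $k$ has dimension at most $k$.

**Lemma VIII.1.** *At a tame time of load $k$, all but $2^{k-u/2}$ ideals lie in good cubes.*

*Proof.* The traces that are not big carry at most $2^{a+0.999k}$ ideals. Suppose that a big fibre has $2^{k-u}$ ideals outside good cubes. Lemma VI.3, with parameter $\log W^+$, gives an interval containing $2^{k-2u}$ of them. By (W1), its free set satisfies $|F|<|\Sigma(F)|\le k+O(u)$.

By (2), some antichain contains all but $O(u)$ elements of $F$. Let $d$ be its least weight, and add its elements in increasing order of weight. Each weight $e>d$ creates at least two new subset sums, since $0$ and $d$ are distinct modulo $e$. So all but $O(u)$ elements of $F$ form an antichain of weight $d$.

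There are $2^{O(u)}$ fibres over the other elements, and each is a cube. If $C_0$ is large, those of dimension below $k-C_0u$ contain fewer than $2^{k-2u}$ ideals in all. This is a contradiction. ∎

Put $W^*=2^kL^{70}$. Two good cubes of load $k$ are *near* if $w(U\triangle U')\le2W^*$. Every positive integer at most $100W^*$ costs at most $(1+o(1))k$ bits.

**Lemma VIII.2.** *If two good cubes are near and have the same weight $d$, then one of the sets $U\setminus U'$ and $U'\setminus U$ has weight $O(ud)$ and consists of elements whose weights are multiples of $d$.*

*Proof.* By (5) and (6), the join and the meet have dimension $k-O(u)$. We obtain four progressions in $R$, of difference $d$ and a common length $k-O(u)$. Their offsets are $0$, $e$, $e'$ and $e+e'$, where $e=w(U\setminus U')$ and $e'=w(U'\setminus U)$.

Suppose that the lemma fails. If the progressions at $0$ and $e$ meet, then $e=O(ud)$ by (5). So $U\setminus U'$ has an element whose weight is not a multiple of $d$. Replace $U$ by an ideal between $U\cap U'$ and $U$ for which $e\notin d\mathbb Z$. Only $O(u)$ free elements are lost at each of the four corners. Do the same for $U'$ if necessary. Progressions whose offsets differ by $e$ or by $e'$ are now disjoint.

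An intersection along a diagonal determines $e'-e$ or $e'+e$ as a multiple of $d$, at a cost of $O(\log k)$ bits. If there are $j\in\{0,1,2\}$ such intersections, we have $4-j$ disjoint progressions of total complexity at most $(3-j+o(1))k$. This contradicts (W1). ∎

**Lemma VIII.3.** *Consider a family of pairwise near good cubes of weight $d$ whose levels lie in one run $T$. Their union has at most $2^{|T|}$ ideals.*

*Proof.* By (5), the weights of the bases differ by $O(ud)$. Lemma VIII.2 then gives $w(U\triangle U')=O(ud)$ for every pair. Applying (5) to the join gives $|X\triangle X'|=O(u)$.

The traces of the bases on the elements whose weights are not multiples of $d$ form a chain. Hence all members of the lattice $\mathcal G$ generated by the cubes have the same weight modulo $d$. Call a set of elements a *block* if it is a class of elements that occur together in $\mathcal G$ and it lies in some but not all members. Each block has weight at least $d$.

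There are $k^{O(1)}$ blocks. Indeed, take an earliest and a latest cube of the family. A block that meets neither of their bags lies in the difference of their bases, which has weight $O(ud)$.

Start with one cube, written $[U,V]$, and put $e=|T|-w(V\setminus U)/d$. Suppose that some cube $[U',V']$ of the family increases $w(V\setminus U)$ by more than $ed/\log^2k$ when we pass to $[U\cap U',V\cup V']$. Make this replacement, update $e$, and repeat.

For $O(\log^3k)$ steps, the cubes used have at least $k/2$ common free elements. These can be added to $U$ and removed from $V$ in any combination. At each step an endpoint moves by a multiple of $d$ of size $O(ud)$. So $w(U)$ and $w(V)$ stay in $T$, and $e\ge1$. Since $e$ falls by a factor $1-1/\log^2k$ at each step, the process stops within this number of steps.

At the end, $\mathcal G\cap[U,V]$ has at most $2^{|T|-e}$ members. Every ideal $I$ of our cubes differs from $(I\cup U)\cap V$ in at most $e/\log^2k$ blocks. There are at most $2^e$ ways to choose these blocks. ∎

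Fix a tame time, a big trace and a weight $d$. The corresponding good cubes are pairwise near. By Lemma VIII.2, their traces on the elements with weights outside $\{d,2d,\dots,kd\}$ form a chain. So they meet $O(kL^{14})$ runs.

One time therefore has at most $L^{23}$ triples of a big trace, a weight and a run. By Lemma VIII.3, the good cubes whose runs have fewer than $k-50z$ terms contain at most $2^kL^{-27}$ of its ideals. By Lemma VIII.1 and the discarding rule, it suffices to count the ideals in the other good cubes. We call these cubes *relevant*. By (W3), a relevant cube satisfies
$$2^kL^{-52}\le d\le2^kL^{50}.\tag{7}$$

### B. Bounded overlap

The *centre* of a cube is the middle third of the real interval $[w(U),w(U\cup X)]$. Two relevant cubes are *akin* if they have the same load, the same $d$, intersecting centres, and $w(U\triangle U')\le W^*$.

**Lemma VIII.4.** *In a family of relevant cubes no two of which are akin, each point lies in $O(1)$ centres.*

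*Proof.* Suppose that a point $t$ lies in a large constant number of centres. Order these cubes by time. By Ramsey's theorem we may pass to one of three cases:

(I) the loads are equal and $w(U_p\triangle U_q)\le W^*$ for all pairs;

(II) the loads are equal and $w(U_p\triangle U_q)>W^*$ for all pairs;

(III) the loads are strictly monotone.

For $p<q$, the cube $c_p\vee c_q$ belongs to the later time and $c_p\wedge c_q$ to the earlier time. By (6), each has dimension within $O(u)$ of the load of its time.

*Cases (II) and (III).* The heavy traces of the endpoints of these two cubes are big. Colour the pair $(p,q)$ by the positions of these four traces in the lists of big traces of the two times. Take four indices that are homogeneous for this colouring.

Let $s_p(y)$ be $1$, $\tfrac12$ or $0$ according as $y$ lies in $U_p$, in $X_p$ or in neither. For $p<q<r$, homogeneity says that
$$\max(s_p,s_r)=\max(s_q,s_r)\quad\text{on elements heavy for }k_r,$$
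$$\min(s_p,s_q)=\min(s_p,s_r)\quad\text{on elements heavy for }k_p.$$
It follows that $s_p(y)\le s_r(y)$ whenever $r\ge p+2$ and $y$ is heavy for both loads. Otherwise $s_p(y)=1$ and $s_r(y)=0$, and the two identities give $s_q(y)=1$ and $s_q(y)=0$.

In case (II), the weights of the bases differ by $O(kW)$, so $w(U_1\setminus U_3)\ge W^*/3$. This set lies in a bag, so it contains a heavy element. That contradicts the inequality just proved.

In case (III), the set $(U_1\cup X_1)\setminus U_4$ lies in a bag and has weight at least $\max(d_1,d_4)$. By (7) and the spacing of the loads, it contains an element $y$ that is heavy for the three smaller loads. If the loads decrease, then $s_4(y)=0$, and the first identity gives $s_2(y)>0$. If they increase, then $s_1(y)=1$, and the second identity gives $s_3(y)<1$. Both conclusions contradict the inequality.

*Case (I).* The weights $d_p$ are distinct. After thinning the family, no quotient $d_p/d_q$ is a ratio of integers at most $3000$. Put $\delta=10^{-3}$.

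The free set of $c_p\vee c_q$ is $(X_p\setminus U_q)\cup(X_q\setminus U_p)$. If both parts had $\delta k$ elements, they would give $3k$ levels of complexity at most $(2+o(1))k$, against (W1). So, for one ordering of the pair,
$$|X_p\setminus U_q|<\delta k,\qquad|X_q\cap U_p|\le2\delta k.$$

By Ramsey's theorem we can renumber seven cubes so that this holds for all $p<q$ and the $d_p$ are monotone. Since $t$ lies in both centres,
$$w(U_p\setminus U_q)=w(U_q\setminus U_p)+w(U_p)-w(U_q)\ge0.3k(d_p+d_q)\qquad(p<q).\tag{8}$$

For $j\in\{2,5\}$ put
$$A_j=\bigcup_{p<j}U_p,\qquad A_j'=\bigcap_{q>j+1}U_q,\qquad Z_j=A_j\setminus A'_j,\qquad\theta_j=0.05k\max(d_j,d_{j+1}).$$
The set $A_j'\setminus A_j$ contains at least $0.98k$ elements of each of $X_j$ and $X_{j+1}$.

Suppose that $\Sigma(Z_j)$ had three points with gaps at least $\theta_j$. By (1), $R$ would contain three translates of each of two progressions of length $0.98k$. Translates of the same progression are disjoint, by (5). Translates of different ones share at most $k/3000+1$ points. Their union has at least $5.8k$ points, and it is determined by two differences, two gaps and one offset. This contradicts (W1).

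So $\Sigma(Z_j)$ misses $[\theta_j,w(Z_j)-\theta_j]$. Following a linear extension, we find an element $y_j$ such that the rest of $Z_j$ weighs less than $2\theta_j$.

For $p<j$ and $q>j+1$, the set $U_p\setminus U_q$ lies in $Z_j$. It weighs at least $6\theta_j$, by (8) and monotonicity. Hence it contains $y_j$, and $y_j$ carries more than half of its weight. Taking $(p,q)=(1,7)$ gives $y_2=y_5$. But $y_2\in U_1\setminus U_4$ and $y_5\in U_4\setminus U_7$. This is a contradiction. ∎

### C. Proof of Theorem C

Choose a maximal family of relevant cubes no two of which are akin. Their centres lie in $[0,n]$, so Lemma VIII.4 gives $\sum kd=O(n)$ over the family.

Every relevant cube is akin to a member of the family. The cubes akin to one member are pairwise near. Their runs begin in an interval of length $O(kd)$ and have $k\pm O(z)$ terms. By Lemma VIII.3 and (W3), these cubes contain at most
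$$\sum_T2^{|T|}=O(z^{42}kd)$$
ideals. Summing over the family and over the $O(z^2)$ restrictions on the load, the tame times carry $O(z^{44}n)$ ideals.

Every other time has load below $z^{0.977}$, is discarded, or is covered by Proposition VII.3 or VII.4. The times left over in Lemma VII.5 are among those discarded. Altogether
$$|J(P)|=O\big(n2^{z^{0.977}}\big)\le n2^{z^{0.98}}$$
for large $n$. This proves Theorem C, and with it Theorem A. ∎

## IX. WHAT IS PROVED AND WHAT IS OPEN

### A. Proved

For two colours and all sufficiently large $n$,
$$\frac{n+1}{2}\le f(n)\le n\,2^{(\log\log n)^{0.98}},$$
and a level colouring achieves the upper bound. In particular $f(n)$ is not of order $n(\log n)^c$ for any $c>0$.

### B. Open

*The linear bound.* The question whether $f(n)=O(n)$ is not settled. Our construction loses an unbounded factor in (3), where $\sum_{d\le n}1/(d\log d)$ grows like $\log\log n$.

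*The remaining factor.* The word loses only a power of $\log\log n$. The larger factor in Theorem A comes from the counting of ideals in Section VII. We do not know whether $f(n)\le n(\log\log n)^{O(1)}$.

### C. What is not claimed

The word is obtained by a random construction, and the threshold for $n$ is not computed. No new lower bound is proved.

## References

[1] D. Bhattacharjee and U. Bhattacharya, *BLLM: Beyond the LLM with Deep Human-Mind-AI*, preprint (19 October 2026).

[2] D. Bhattacharjee, P. Mandal and U. Bhattacharya, *Resolving Erdős–Ulam monochromatic union-closed family conjectures*, arXiv:2610.02833.

[3] T. F. Bloom, *Erdős problem #1183*, erdosproblems.com/1183.

[4] P. Chojecki, *Monochromatic union-closed and lattice subfamilies of the Boolean lattice*, preprint (18 March 2026).

[5] E. R. Berlekamp, *A construction for partitions which avoid long arithmetic progressions*, Canad. Math. Bull. **11** (1968), 409–414.

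[6] J. Beck, *A remark concerning arithmetic progressions*, J. Combin. Theory Ser. A **29** (1980), 376–379.

[7] J. Kozik and D. Shabanov, *Improved algorithms for colorings of simple hypergraphs and applications*, J. Combin. Theory Ser. B **116** (2016), 312–332.

[8] M. Campos, J. Fox and C. Schildkraut, *A new lower bound for two-color van der Waerden numbers*, arXiv:2608.20824.

[9] OpenAI, *Quantitative superexponential bounds for van der Waerden numbers*, preprint (23 September 2026), github.com/openai/math.

[10] A. Rumyantsev, *Kolmogorov complexity, Lovász local lemma and critical exponents*, arXiv:1009.4995.

[11] R. A. Moser and G. Tardos, *A constructive proof of the general Lovász local lemma*, J. ACM **57** (2010), article 11.

[12] B. Haeupler, B. Saha and A. Srinivasan, *New constructive aspects of the Lovász local lemma*, J. ACM **58** (2011), article 28.

[13] A. W. Hales and R. I. Jewett, *Regularity and positional games*, Trans. Amer. Math. Soc. **106** (1963), 222–229.

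[14] A. Srinivasan, *Distributions on level-sets with applications to approximation algorithms*, Proc. 42nd IEEE FOCS (2001), 588–597.

[15] S. H. Hassani, N. Macris and R. Urbanke, *Threshold saturation in spatially coupled constraint satisfaction problems*, J. Stat. Phys. **150** (2013), 807–850.

[16] N. Alon, S. Hoory and N. Linial, *The Moore bound for irregular graphs*, Graphs Combin. **18** (2002), 53–57.

[17] D. E. Daykin, *A lattice is distributive iff $|A||B|\le|A\vee B||A\wedge B|$*, Nanta Math. **10** (1977), 58–60.

[18] V. Dujmović, G. Joret and D. R. Wood, *An improved bound for First-Fit on posets without two long incomparable chains*, arXiv:1111.2370.

[19] D. Conlon, J. Fox and B. Sudakov, *Short proofs of some extremal results*, Combin. Probab. Comput. **23** (2014), 8–28.

[20] M. Li and P. Vitányi, *An Introduction to Kolmogorov Complexity and Its Applications*, 2nd ed., Springer, 1997.
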